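# Removing the Factor Two from the $\xi\alpha$-Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\xi\alpha$-estimator predicts the error rate of a support vector machine (SVM) by counting the training examples with $\rho\alpha_iR^2+\xi_i\ge1$. Joachims proved that it is conservative for $\rho=2$, but recommended $\rho=1$ on heuristic and experimental grounds. This paper shows that every $\rho>1$ suffices for the regular SVM with threshold, up to a remainder that vanishes uniformly over all learning tasks and all values of $C$. No $\rho<1$ does. The guarantee holds with high probability and needs no stability assumption. It remains true when $\rho R^2$ is replaced by the squared distance of the example from any low-dimensional affine subspace, plus a small multiple of $R^2$. The subspace may be chosen after seeing the data. For bounds on the leave-one-out error, the critical factor is shown to be $\min\{2,\max\{1,1/(CR^2)\}\}$.

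## 1 Introduction

Training an SVM produces multipliers $\alpha_i$ and slacks $\xi_i$, from which its performance can be estimated without retraining. Let $d_\rho$ be the number of training examples with $\rho\alpha_iR^2+\xi_i\ge1$. The main theorem of [Joachims, 1999] says that, for stable SVMs, the expectation of $d_2/n$ is at least the expected error rate after training on $n-1$ examples.

The factor two is expensive. On the Reuters category "acq", Joachims reports a test error of 2.53%. The estimate is 12.99% for $\rho=2$ and 3.54% for the unproven choice $\rho=1$. This raises three questions:

- How small can $\rho$ be without assumptions on the learning task?
- Does the estimate bound the error of the classifier at hand, and not only its average?
- Can $R^2$ itself be replaced by something smaller?

Theorem 1 lowers the factor in the leave-one-out bound whenever this is possible. For $CR^2\ge1$, any $\rho>1$ misses at most $2+4/(\rho-1)$ leave-one-out errors, regardless of $n$. For $CR^2\le1/2$, no factor below two bounds the leave-one-out error. Theorem 2, the main result, therefore uses a different method. It reaches every $\rho>1$ for every $C$ and answers the other two questions positively. Its remainder decays only logarithmically, so it settles the constant but does not give useful numerical confidence intervals.

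Section 2 fixes the setting, and section 3 reviews earlier bounds. Section 4 collects the facts needed about SVMs. Section 5 defines and analyzes the new estimator, and section 6 shows that the factors cannot be improved.

## 2 The Learning Task

The training sample consists of $n$ i.i.d. examples $(x_i,y_i)$ with $y_i\in\{-1,+1\}$. Each $x_i$ is identified with its feature vector in a separable Hilbert space, so that $\mathcal K(x,x')=x\cdot x'$. The only assumption is
$$\|x-x'\|^2\le 2R^2\quad\text{for all possible }x,x'. \tag{1}$$
It holds when $R^2$ is Joachims' constant $R_\Delta^2$, an upper bound on $\mathcal K(x,x)-\mathcal K(x,x')$. By Jung's theorem [Jung, 1901], a finite set satisfying (1) lies in a ball of radius $R$.

Let $f(x)=w\cdot x+b$ be the function learned from the sample. A score of zero is treated as an error. For a fresh example $(X,Y)$, put
$$Err^n_\pm=\Pr(Y=\pm1,\ Yf(X)\le0\mid f),\qquad Err^n=Err^n_++Err^n_-.$$

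## 3 Known Performance Bounds

### 3.1 Leave-One-Out Bounds

Let $loo$ be the number of examples that are errors for the SVM trained on the other $n-1$. Then [Lunts and Brailovskiy, 1967]
$$\mathcal E(loo)/n=\mathcal E(Err^{n-1}). \tag{2}$$

For SVMs *without* threshold, each leave-one-out error satisfies $y_if(x_i)\le\alpha_i\|x_i\|^2$ [Jaakkola and Haussler, 1999]. This corresponds to $\rho=1$. With a threshold, Joachims' bound is $loo\le d_2$. It assumes that solutions are stable, meaning that some multiplier lies strictly between $0$ and $C$.

The span bound [Vapnik and Chapelle, 2000] also allows a threshold. It counts all examples with $\alpha_i=C$. Any other leave-one-out error satisfies $\alpha_iS_i\max\{D,C^{-1/2}\}\ge1$. Here $D$ is the diameter of the smallest ball containing the data, and $S_i$ is the distance from $x_i$ to a set of affine combinations of other support vectors. The sharper span rule assumes that leaving out an example does not change the sets of support vectors. Both were extended to weighted SVMs in [Sarafis et al., 2018].

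### 3.2 Bounds with High Probability

Compression arguments bound the error essentially by the fraction of support vectors, with leading constant one [Campi and Garatti, 2023]. For the hard-margin SVM without threshold, [Hanneke and Kontorovich, 2026] prove the bound $648(\|w\|^2\max_i\|x_i\|^2+\ln(1/\delta))/n$ with probability $1-\delta$.

Both results have much smaller remainders than theorem 2. Their leading terms, however, charge for every support vector. The estimator below charges only for those whose multiplier is large compared with their margin.

## 4 Support Vector Machines

The SVM minimizes $\frac12\|w\|^2+C\sum_i\xi_i$ over $w$ and $b$. Here $m_i=y_if(x_i)$ is the margin and $\xi_i=\max\{0,1-m_i\}$. A *solution* is any primal optimum $(w,b)$ together with any dual optimum $\alpha$. Solutions are characterized by
$$w=\sum_i\alpha_iy_ix_i,\qquad \sum_i\alpha_iy_i=0,\qquad 0\le\alpha_i\le C,$$
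$$m_i>1\Rightarrow\alpha_i=0,\qquad m_i<1\Rightarrow\alpha_i=C. \tag{3}$$
The vector $w$ is unique. The learner may choose among solutions by any measurable rule.

The next lemma is the monotonicity argument familiar from stability analysis [Bousquet and Elisseeff, 2002][Zhang, 2003]. Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

**Lemma 1 (Comparison of Two Solutions)** *Let $(w,b,\alpha)$ and $(w',b',\alpha')$ be solutions on subsets $I$ and $I'$ of a pool of examples. Extend the multipliers by zero, and put $v=w-w'$ and $D_i=m_i-m_i'$. Then*
$$\|v\|^2=\sum_i(\alpha_i-\alpha_i')D_i. \tag{4}$$
*Each term with $i\in I\cap I'$ is non-positive. If also $m_i=1$, it equals $-(C-\alpha_i)D_i^+-\alpha_iD_i^-$.*

**Proof** Substituting $D_i=y_i(v\cdot x_i+b-b')$ and using the two equations in (3) gives (4). Let $i\in I\cap I'$. If $D_i>0$, then $m_i>1$ or $m_i'<1$, so $\alpha_i=0$ or $\alpha_i'=C$. In both cases $\alpha_i\le\alpha_i'$. The case $D_i<0$ is symmetric. When $m_i=1$, a positive $D_i$ forces $\alpha_i'=C$ and a negative $D_i$ forces $\alpha_i'=0$. ∎

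## 5 Sharper Performance Estimators for SVMs

**Definition 1 (Residual $\xi\alpha$-Estimator)** *Let $A$ be a finite-dimensional affine subspace, let $r_i$ be the distance from $x_i$ to $A$, and let $0<\eta\le1$. The residual $\xi\alpha$-estimator of the error rate is $d_{A,\eta}/n$, where*
$$d_{A,\eta}=|\{i:\ \alpha_i(r_i^2+\eta R^2)+\xi_i\ge1\}|.$$
*The counts among positive and negative examples are $d^+_{A,\eta}$ and $d^-_{A,\eta}$.*

If $A$ contains the center of the smallest ball around the training vectors, then $r_i\le R$, and so
$$d_{A,\eta}\le d_{1+\eta}. \tag{5}$$
A single point thus already recovers the original estimator with $\rho=1+\eta$. Enlarging $A$ can only lower the count. For the affine hull of $k$ training vectors, all $r_i$ can be found with $O(nk)$ kernel evaluations and $O(nk^2)$ further operations. Distances from a low-dimensional subspace were used earlier in the uniform convergence bounds of [Gottlieb et al., 2016].

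The following consequence of the definition of $\xi_i$ is used repeatedly:
$$\alpha_is+\xi_i<1\quad\Longleftrightarrow\quad\alpha_is<\min\{1,m_i\}. \tag{6}$$

### 5.1 Leave-One-Out Error

The new count can miss an individual leave-one-out error. The next two lemmas show that it cannot miss many, provided their multipliers stay away from $C$. If there were many, they would hold the hyperplane in place when one of them is removed.

**Lemma 2 (Errors with Small Multipliers)** *Let $\eta>0$. At most $2+4/\eta$ leave-one-out errors satisfy both $(1+\eta)\alpha_iR^2<1$ and $(1+\eta)\alpha_i\le C$.*

**Proof** Let $E$ be the set of such errors with a given label $y$, and let $N=|E|$. It suffices to derive a contradiction from $N-1\ge2/\eta$. Every member has $\alpha_i<C$, hence $m_i\ge1$, with equality if $\alpha_i>0$. Primes refer to the solution with an example $t$ left out.

Suppose first that some members have multiplier zero. Let $t$ be one of these with the largest margin, so that $m_l\le m_t$ for all $l\in E$. No term of (4) is positive, so $v=0$ and every term vanishes. For $l\in E\setminus\{t\}$, it follows that $D_l=D_t\ge m_t\ge m_l$. Hence $m_l'\le0$ and $\alpha_l'=C>\alpha_l$. The term of $l$ is then negative, a contradiction. Thus all members have $\alpha_i>0$ and $m_i=1$.

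Let $\bar x$ be the mean of the vectors in $E$. By (1),
$$\frac1N\sum_{i\in E}\|x_i-\bar x\|^2=\frac1{2N^2}\sum_{i,l\in E}\|x_i-x_l\|^2\le\frac{N-1}{N}R^2 .$$
Choose $t\in E$ closest to $\bar x$, and let $z$ be the mean of the other $N-1$ vectors. Since $x_t-z=\frac N{N-1}(x_t-\bar x)$,
$$\|x_t-z\|^2\le\frac{N}{N-1}R^2\le(1+\eta)R^2.$$

Leave out $t$, and let $\bar D$ be the mean of $D_l$ over $E\setminus\{t\}$. Each such $l$ has $C-\alpha_l\ge\eta C/(1+\eta)\ge\eta\alpha_t$. Lemma 1 gives
$$\|v\|^2\le\alpha_tD_t-\eta\alpha_t(N-1)\bar D^+\le\alpha_tD_t-2\alpha_t\bar D .$$
The threshold cancels in $D_t-\bar D$, so
$$2\alpha_t(D_t-\bar D)=2\alpha_t\,y\,v\cdot(x_t-z)\le\|v\|^2+(1+\eta)\alpha_t^2R^2 .$$
Adding the two inequalities yields $D_t\le(1+\eta)\alpha_tR^2<1$. Then $m_t'>0$, although $t$ is a leave-one-out error. ∎

**Lemma 3 (Errors Close to a Subspace)** *Let $\dim A\le k$ and $0<\eta\le1$. At most $6+16(k+1)/\eta$ leave-one-out errors satisfy both $\alpha_i(r_i^2+\eta R^2)<1$ and $\alpha_i\le C/2$.*

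**Proof** By lemma 2 with $\eta=1$, at most six of them have $\alpha_iR^2<1/2$. Fix an integer $s\ge0$, and let $E$ contain those with $2^{s-1}\le\alpha_iR^2<2^s$. All members of $E$ have margin one. Write $x_i=a_i+u_i$ with $a_i\in A$ and $\|u_i\|=r_i$.

Let $H$ be the orthogonal projection of $\mathbf R^E$ onto the space of vectors $(\alpha_ly_l\varphi(a_l))_{l\in E}$ with $\varphi$ affine on $A$. Its trace is at most $k+1$. Let $P$ be the complementary projection. The off-diagonal entries of $P$ are at most $1/2$ in absolute value, because $\sum_{l\ne t}P_{tl}^2=P_{tt}-P_{tt}^2\le1/4$. Define
$$g_t=\sum_{l\in E}P_{tl}\,\alpha_ly_lu_l .$$

Leave out $t\in E$, and put $q_l=\alpha_lD_l$ for $l\in E$. Since $P$ annihilates the vector $(\alpha_ly_l(v\cdot a_l+b-b'))_l$, one has $\sum_lP_{tl}q_l=v\cdot g_t$. Since $C-\alpha_l\ge\alpha_l$, lemma 1 gives $\|v\|^2\le q_t-\sum_{l\ne t}|q_l|$. Therefore
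$$2P_{tt}q_t-\sum_{l\ne t}|q_l|\le2v\cdot g_t\le\|v\|^2+\|g_t\|^2\le q_t-\sum_{l\ne t}|q_l|+\|g_t\|^2 .$$
This says $(1-2H_{tt})q_t\le\|g_t\|^2$. As $t$ is an error, $q_t\ge\alpha_t$. So, whatever the sign of $1-2H_{tt}$,
$$(1-2H_{tt})\alpha_t\le\|g_t\|^2. \tag{7}$$

Because $P$ is an orthogonal projection,
$$\sum_{t\in E}\|g_t\|^2\le\sum_{t\in E}\alpha_t^2r_t^2\le\sum_{t\in E}(\alpha_t-\eta\alpha_t^2R^2).$$
Summing (7) therefore gives $\eta\sum_t(\alpha_tR^2)^2\le2\sum_tH_{tt}\alpha_tR^2$. Hence $\eta|E|4^{s-1}\le2^{s+1}(k+1)$, that is, $|E|\le8(k+1)2^{-s}/\eta$. Summing over $s$ proves the lemma. ∎

Letting other support vectors compensate for a removed example is the idea behind both Joachims' proof and the span. The additional step here is to compensate with the missed errors themselves and to average over them. This replaces the near-orthogonality that Joachims invokes in his argument for $\rho\approx1$.

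**Theorem 1 (Bound on the Leave-One-Out Error)** *Let $\rho_0=\max\{1,1/(CR^2)\}$. For every sample and every $\rho>\rho_0$,*
$$loo\le d_\rho+2+\frac{4\rho_0}{\rho-\rho_0}. \tag{8}$$
*If $0<\eta\le1$ and $CR^2\ge2/\eta$, then for every $A$ of dimension at most $k$,*
$$loo\le d_{A,\eta}+6+\frac{16(k+1)}{\eta}. \tag{9}$$
*The expectation of either right-hand side, divided by $n$, is an upper bound on $\mathcal E(Err^{n-1})$.*

**Proof** Assumption (1) also holds with $\rho_0R^2$ in place of $R^2$. Apply lemma 2 with this value and $1+\eta=\rho/\rho_0$. An example not counted by $d_\rho$ has $(1+\eta)\alpha_i<1/(\rho_0R^2)\le C$, which proves (8). An example not counted by $d_{A,\eta}$ has $\alpha_i<1/(\eta R^2)\le C/2$, so lemma 3 gives (9). The last claim is (2). ∎

### 5.2 Error Rate

For small $C$, many uncounted examples can have $\alpha_i=C$, and they no longer hold the hyperplane in place. The analysis now exchanges many examples at once between the training sample and a second sample [Vapnik and Chervonenkis, 1971]. The first lemma finds a size $j$ at which a random set of $j$ vectors behaves like an orthogonal set, apart from a few directions.

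**Lemma 4 (Choice of a Scale)** *Let $x_1,\dots,x_{2n}$ lie in the unit ball. Let $\mathcal J$ be a set of powers of two in $[1,n]$, and let $\beta\ge64/(\eta|\mathcal J|)$. There are $j\in\mathcal J$ and $\ell_1,\dots,\ell_{2n}\in[0,1]$ with these properties.*

*(i) For every $A$ of dimension at most $k$, at most $n(k+1)/j$ indices have $\ell_i^2>r_i^2+\eta/4$.*

*(ii) Call a set $U$ of $j$ indices regular if $K_U-\mathrm{diag}(\ell_i^2)$ has at most $\beta j$ eigenvalues above $\eta/4$, where $K_U$ is the Gram matrix of $U$. In every set $T$ of at least $n$ indices, at least half of the $j$-subsets are regular.*

**Proof** Let $\lambda$ run over the positive eigenvalues of $\frac1{2n}\sum_ix_ix_i^T$. Their sum is at most one. Put
$$\tau_j=\frac{\eta}{8j},\qquad\phi(j)=\sum_\lambda\min\{1,\lambda^2/\tau_j^2\}.$$
Summing two geometric series for each $\lambda$ gives
$$\sum_{j\in\mathcal J}\frac{\phi(j)}j=\sum_\lambda\frac{8\lambda}\eta\sum_{j\in\mathcal J}\min\Big\{\frac{\tau_j}\lambda,\frac\lambda{\tau_j}\Big\}\le\frac{32}\eta .$$
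Choose $j$ with $\phi(j)\le\beta j/2$, and write $\tau=\tau_j$. Let $u_i$ be the projection of $x_i$ onto the orthogonal complement of the eigenvectors with $\lambda>\tau$. Set $\ell_i=\|u_i\|$.

(i) Let $F$ be the image of the linear span of $A$ under the same projection. It has dimension at most $k+1$, and its distance from $u_i$ is at most $r_i$. With $P_F$ the projection onto $F$, this gives $\ell_i^2\le r_i^2+\|P_Fu_i\|^2$. The sum of the terms $\|P_Fu_i\|^2$ is at most $2n\tau(k+1)$. So at most $8n\tau(k+1)/\eta=n(k+1)/j$ of them exceed $\eta/4$.

(ii) The matrix $K_U-\mathrm{diag}(\ell_i^2)$ is the Gram matrix of the vectors $x_i-u_i$ plus a matrix $W$ with zero diagonal and off-diagonal entries $u_i\cdot u_l$. By Weyl's inequality, the number of its eigenvalues above $\eta/4$ is at most
$$|\{\lambda>\tau\}|+\frac{16}{\eta^2}\sum_{i,l}W_{il}^2 . \tag{10}$$
A uniformly random $j$-subset of $T$ contains a given pair with probability at most $j^2/n^2$. Over all $2n$ indices, $\sum_{i,l}(u_i\cdot u_l)^2=4n^2\sum_{\lambda\le\tau}\lambda^2$. The expectation of (10) is therefore at most $\phi(j)\le\beta j/2$. Markov's inequality completes the proof. ∎

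Choosing a scale by averaging over the spectrum is a device known from spectral regularity lemmas (see [Szegedy, 2011]). The next lemma considers subsets of a nearly orthogonal set. It shows that for only a few of them can every included example be uncounted while every excluded example is misclassified.

**Lemma 5 (Number of Misleading Training Sets)** *Let $\beta,\eta\in(0,1]$. Let $V$ be a set of at most $j$ positive examples in the unit ball, with*
$$K_V\preceq\Lambda+B,\qquad\Lambda=\mathrm{diag}(\kappa_i),\qquad\eta/4\le\kappa_i\le5/4,$$
*where $B\succeq0$ has rank at most $\beta j$ and trace at most $j$. Let $\mathcal I$ be a family of equally large training sets that agree outside $V$. Suppose each $I\in\mathcal I$ has a solution with*
$$\alpha_i(\kappa_i+\eta/2)+\xi_i<1\quad(i\in V\cap I),\qquad m_i\le0\quad(i\in V\setminus I).$$
*Then, for an absolute constant $c_1$,*
$$\ln|\mathcal I|\le c_1\Big((\beta j+1)\ln\frac2{\beta\eta}+\ln j\Big). \tag{11}$$

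**Proof** Fix one such solution for each member. The family will be split into few classes, within which any two members differ in at most $\beta j$ examples.

*Normalization.* Let $a=\min\{C,2/\eta\}$ and $i\in V\cap I$. By (6), $\alpha_i\le a$ and $m_i>\alpha_i(\kappa_i+\eta/2)$. Moreover $m_i\ge a\eta/2$, since either $\alpha_i=C$ or $m_i\ge1$. Divide all weight vectors, thresholds, multipliers and margins by $a$. This preserves (4) and the signs of its terms. As $\kappa_i/(\kappa_i+\eta/2)\le1-\eta/4$, each $i\in V\cap I$ now satisfies
$$0\le\alpha_i\le1,\qquad m_i\ge\eta/2,\qquad\alpha_i\kappa_i\le(1-\eta/4)m_i. \tag{12}$$
For distinct members $I,I'$, the difference $D_i=v\cdot x_i+b-b'$ is positive on $I\setminus I'$ and negative on $I'\setminus I$. Both sets are non-empty, so
$$|b-b'|\le\|v\|. \tag{13}$$

*A covering estimate.* The ellipsoid $\mathcal B=\{B^{1/2}z:\|z\|\le1\}$ can be partitioned into at most
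$$N(\omega)=\Big(2+\frac{32}{\beta\omega^2}\Big)^{\beta j/2}$$
cells of diameter at most $\omega$. To see this, work in the range of $B$, with eigenvalues $\mu_1,\dots,\mu_p$. Take a maximal $\omega/2$-separated subset of $\mathcal B$ and its nearest-point cells. The open balls of radius $\omega/4$ around these points are disjoint. Comparing support functions shows that they lie in the ellipsoid with semi-axes $(2\mu_l+\omega^2/8)^{1/2}$. By volume, their number is at most
$$\prod_l(2+32\mu_l/\omega^2)^{1/2}\le\Big(2+\frac{32j}{p\omega^2}\Big)^{p/2}.$$
This bound increases with $p$, and $p\le\beta j$.

*First partition.* Let $\alpha_V$ be the multipliers on $V$, with zeros for excluded examples. Group the members by $\lfloor\sum_{i\in V}\alpha_i\rfloor$ and by the cell of $B^{1/2}\alpha_V/\sqrt j$ in the partition of diameter one. There are at most $(j+1)N(1)$ groups. For two members of one group, $\gamma=\alpha_V-\alpha_V'$ satisfies $|\gamma_i|\le1$, $|\sum_i\gamma_i|\le1$, and
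$$\Big\|\sum_{i\in V}\gamma_ix_i\Big\|^2\le\gamma^T\Lambda\gamma+\gamma^TB\gamma\le\tfrac94j .$$
Lemma 1 and (13) give $\|v\|^2\le\sum_{i\in V}\gamma_iD_i\le(\frac32\sqrt j+1)\|v\|$. Thus $\|v\|\le3\sqrt j$ within each group.

*Second partition.* Put $Xv=(v\cdot x_i)_{i\in V}$ and $M=\Lambda+B$. Define
$$G_1=\Lambda^{1/2}M^{-1}X,\qquad G_2=B^{1/2}M^{-1}X.$$
Since $XX^*=K_V\preceq M$,
$$Xv=\Lambda^{1/2}G_1v+B^{1/2}G_2v,\qquad\|G_1v\|^2+\|G_2v\|^2=\|M^{-1/2}Xv\|^2\le\|v\|^2. \tag{14}$$
Fix a group and the weight vector $w_0$ of one of its members. Let $\omega=\sqrt{\beta\eta^5}/144$.

Suppose a member has $|w_0\cdot x_i+b|>3\sqrt j$ for all $i\in V$. The signs of its margins on $V$, and hence the member itself, are then determined by the position of $b$ among the numbers $-w_0\cdot x_i$. There are at most $j+1$ such members.

For the others, $b$ lies in a union of at most $j$ intervals of length $6\sqrt j$. Cut this union into at most $7j^2/\omega$ pieces of length at most $\omega$. Classify these members by the piece containing $b$, and by the cell of $B^{1/2}G_2(w-w_0)/(3\sqrt j)$ in the partition of diameter $\omega$. For two members of one class, (14) gives
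$$D_i=\sqrt{\kappa_i}\,(G_1v)_i+\zeta_i\quad(i\in V),\qquad\|\zeta\|\le3\omega\sqrt j+\omega\sqrt j. \tag{15}$$

*Size of a class.* Let $\Delta$ be the symmetric difference of these two members, and let $Z^2=\sum_{i\in\Delta}D_i^2/\kappa_i$. For $i\in\Delta$, the value $|D_i|$ is at least the margin of $i$ in the member that contains it. So (12) implies
$$|D_i|\ge\eta/2,\qquad(\alpha_i-\alpha_i')D_i\le(1-\eta/4)D_i^2/\kappa_i .$$
Lemma 1 now gives $\|v\|^2\le(1-\eta/4)Z^2$, hence $\|v\|\le(1-\eta/8)Z$. On the other hand, (14), (15) and $\kappa_i\ge\eta/4$ give $Z\le\|v\|+8\omega\sqrt{j/\eta}$. Together, $Z\le64\omega\sqrt{j/\eta^3}$. Since $Z^2\ge|\Delta|\eta^2/5$,
$$|\Delta|\le20480\,\omega^2j/\eta^5\le\beta j .$$
A class therefore has at most $\sum_{s\le\beta j}\binom js\le(e/\beta)^{\beta j}$ members. Altogether,
$$|\mathcal I|\le(j+1)N(1)\Big[j+1+\frac{7j^2}\omega N(\omega)(e/\beta)^{\beta j}\Big].$$
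Taking logarithms gives (11). ∎

A risk bound is also reduced to counting sets of deleted, misclassified examples in [Hanneke and Kontorovich, 2026], there under a bound on $\|w\|$. Lemma 5 needs no such bound. Its count is $e^{o(j)}$ for small $\beta$, and this is what produces the leading constant one below.

**Theorem 2 (The Residual $\xi\alpha$-Estimator Is Conservative)** *There is an absolute constant $c$ with the following property. Consider any distribution satisfying (1), any $C>0$, $0<\eta\le1$, $0<\delta<1$, and any integer $k\ge0$. Suppose that*
$$Q=\frac n{k+1+\ln(n/\delta)}\ge16,\qquad\text{and put}\qquad\epsilon=\frac{c\,\ln\ln Q}{\eta\ln Q}.$$
*With probability at least $1-\delta$, every affine subspace $A$ of dimension at most $k$ satisfies*
$$Err^n_+\le\frac{d^+_{A,\eta}}n+\epsilon\qquad\text{and}\qquad Err^n_-\le\frac{d^-_{A,\eta}}n+\epsilon .$$
*On the same event, $Err^n\le d_{1+\eta}/n+2\epsilon$.*

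**Proof** The last claim follows from (5). By symmetry, it suffices to treat the positive class with failure probability $\delta/2$. Replacing $x,w,\alpha,C$ by $x/R,Rw,R^2\alpha,R^2C$ reduces to $R=1$. Put
$$L=n/Q,\qquad\beta=\frac{256}{\eta\ln Q},\qquad\theta=c_2\beta\ln\ln Q,$$
where the absolute constant $c_2\ge1$ is fixed below. Take $c=1024c_2$, so that $\epsilon=4\theta$. There is nothing to prove unless $\theta\le1$. In that case $Q^{-1/4}\le\beta\le\theta\le1$.

Draw $n$ further independent examples, and let $g$ be the number of positive ones with margin at most zero. By Hoeffding's inequality, with probability at least $1-\delta/4$,
$$Err^n_+\le\frac gn+\sqrt{\frac{\ln(4/\delta)}{2n}}\le\frac gn+\theta .$$
Condition on the pool of all $2n$ examples, listed in random order. The training set $I$ is then a uniformly random $n$-subset of the pool. Call $I$ *bad* if some solution on $I$ and some $A$ of dimension at most $k$ have $g-d^+_{A,\eta}>3\theta n$. It remains to show that $\Pr(I\text{ is bad})\le\delta/4$.

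Translations preserve margins and multipliers, so by Jung's theorem the pool may be placed in the unit ball. Let $\mathcal J$ be the set of powers of two in $[nQ^{-3/4},nQ^{-1/4}]$. It has at least $\lfloor\frac12\log_2Q\rfloor\ge\frac14\ln Q$ elements, so lemma 4 applies. It supplies $j$ and $\ell_i$ that depend only on the pool, with
$$\frac{k+1}j\le\frac Lj\le Q^{-1/4},\qquad\frac jn\le Q^{-1/4}. \tag{16}$$
Set $\kappa_i=\ell_i^2+\eta/4$. For each bad $I$, fix a solution and a subspace that witness this. Define
$$T(I)=\{i\in I:\ y_i=-1\ \text{or}\ \alpha_i(\kappa_i+\eta/2)+\xi_i<1\}\ \cup\ \{i\notin I:\ y_i=1,\ m_i\le0\}.$$
By lemma 4(i), $\kappa_i+\eta/2\le r_i^2+\eta$ for all but $n(k+1)/j$ indices. With (16), this gives
$$|T(I)|\ge n-d^+_{A,\eta}-n(k+1)/j+g\ge(1+\theta)n+j .$$

Now count the pairs $(I,U)$ in which $I$ is bad and $U$ is a regular $j$-subset of $T(I)$. By lemma 4(ii), each bad $I$ occurs in at least $((1+\theta)n)^j/(2\,j!)$ pairs.

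In the other direction, there are at most $(2n)^j/j!$ choices of $U$ and at most $2^{2n-j}$ choices of $I\setminus U$. Fix both, and let $V$ be the set of positive examples in $U$. The negative examples in $U$ must belong to $I$, so the remaining candidates for $I$ agree outside $V$.

By interlacing, $K_V-\mathrm{diag}(\ell_i^2)$ has at most $\beta j$ eigenvalues above $\eta/4$. Let $B$ be the corresponding part of its spectral decomposition. Then $K_V\preceq\mathrm{diag}(\kappa_i)+B$. Also $\mathrm{tr}\,B\le\mathrm{tr}\,K_V\le j$, because $K_V-\mathrm{diag}(\ell_i^2)\preceq K_V$ and $K_V\succeq0$. So lemma 5 applies, and the number of candidates is at most $\Gamma$, where $\ln\Gamma$ is the right-hand side of (11).

Comparing the two counts, there are at most $2\cdot4^n\,\Gamma(1+\theta)^{-j}$ bad sets. Since $\binom{2n}n\ge4^n/(2n)$,
$$\Pr(I\text{ is bad})\le4n\,\Gamma e^{-\theta j/2}. \tag{17}$$
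Here $\ln(2/(\beta\eta))\le\ln\ln Q\le L$ and $\ln j\le L$, while (16) gives $L\le\beta j$. Hence, for an absolute constant $c_3$ that does not depend on $c_2$,
$$\ln(16n\Gamma/\delta)\le c_3\,\beta j\ln\ln Q .$$
Choosing $c_2\ge2c_3$ makes (17) at most $\delta/4$. ∎

With $k=0$ and $\delta=1/n$, the theorem gives, for $1<\rho\le2$,
$$\mathcal E(Err^n)\le\frac{\mathcal E(d_\rho)}n+O\Big(\frac{\ln\ln n}{(\rho-1)\ln n}\Big),$$
uniformly in the task and in $C$. The left-hand side refers to the classifier trained on all $n$ examples. The remainder still vanishes for $\rho=1+(\ln n)^{-1/2}$. For fixed $\eta$, theorem 2 also permits any dimension $k=o(n)$ and any $\delta=e^{-o(n)}$.

### 5.3 Recall, Precision, and $F1$

Each of these measures has the form $t/(t+s)$, where $t=\Pr(Y=1)-Err^n_+$. The quantity $s$ is $Err^n_+$ for recall, $Err^n_-$ for precision, and their mean for $F1$. Following Joachims, define $\hat t$ and $\hat s$ by substituting the fraction of positive training examples for $\Pr(Y=1)$, and $d^\pm_{A,\eta}/n$ for $Err^n_\pm$. His guarantees for these estimates concern ratios of expectations. Theorem 2 gives one for the ratio itself.

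**Corollary 1 (Recall, Precision, and $F1$)** *In the setting of theorem 2, with probability at least $1-2\delta$, all three measures and all $A$ of dimension at most $k$ satisfy*
$$\frac t{t+s}\ge\frac{\hat t}{\hat t+\hat s}-\frac{2\epsilon}{\hat t+\hat s}$$
*whenever the denominators are positive.*

**Proof** Theorem 2 and Hoeffding's inequality for the fraction of positive examples give $t\ge\hat t-2\epsilon$ and $s\le\hat s+\epsilon$. The claim is trivial if $\hat t\le2\epsilon$. Otherwise, monotonicity gives $t/(t+s)\ge(\hat t-2\epsilon)/(\hat t+\hat s-\epsilon)$, which implies the claim. ∎

## 6 Examples

Throughout this section $R=1$, and the vectors $e_{-1},e_0,e_1,\dots$ are orthonormal. Each stated solution can be checked against (3). In particular, a sample of distinct vectors $e_i$ with mean label $\bar y$ has the solution
$$b=\bar y,\qquad\alpha_i=1-y_i\bar y,\qquad\xi_i=0, \tag{18}$$
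provided these multipliers are at most $C$.

### 6.1 Can the Factor in Theorem 1 Be Lowered?

For every $C$ and every $\rho<\min\{2,\rho_0\}$, there are arbitrarily large samples with $loo-d_\rho\ge n/2-O(1)$.

*Case $C>1$.* Take distinct vectors $e_i$ with balanced labels. By (18), $d_\rho=0$ for $\rho<1$. For large $n$, (18) also applies after removing an example, and that example then receives a score of the wrong sign. So $loo=n$.

*Case $C\le1$.* Put $b=\min\{C,1-C\}$. Write $(1+b)/C=q+\vartheta$ with an integer $q\ge1$ and $0\le\vartheta<1$. The following sample of size $2N+1$ has threshold $b$ and $w=C\sum_{i=1}^Ne_i-(1+b)e_0$.

| vectors | label | multiplier | margin |
|---|---|---|---|
| $e_1,\dots,e_N$ | $+1$ | $C$ | $C+b$ |
| $q+1$ copies of $e_0$ | $-1$ | $qC/(q+1)$ | $1$ |
| $\vartheta e_0$ | $-1$ | $C$ | $\vartheta(1+b)-b$ |
| $N-q-1$ copies of $0$ | $-1$ | $C$ | $-b$ |

Since $C+b=\min\{2C,1\}>\rho C$, no positive example is counted. Thus $d_\rho\le N+1$.

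After removing a positive example, a solution is obtained by lowering the total multiplier at $e_0$ to $(q-1)C$ and the threshold to $b-C\le0$. No larger threshold is optimal, since the copies of $e_0$ have multipliers below $C$. So every positive example is a leave-one-out error. The copies of $0$ are errors too, because by (4) their margins cannot increase on removal. Hence $loo\ge2N-q-1$.

Together with theorem 1 and Joachims' bound for stable SVMs, this identifies the critical factor as $\min\{2,\rho_0\}$.

### 6.2 Can the Factor in Theorem 2 Be Lowered?

For every $C$ and every $0<\rho<1$, there are tasks on which, with probability tending to one, $d_\rho=0$ and $Err^n\ge1/4-o(1)$. Call a vector *fresh* if it is drawn uniformly from $e_1,\dots,e_{n^3}$. The fresh vectors in a sample are distinct with probability tending to one.

*Case $C>1$.* Take fresh vectors with independent fair labels. Then $Err^n\ge1/2$. Since $\bar y\to0$ in probability, (18) gives $d_\rho=0$.

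*Case $C\le1$.* Fix $0<\gamma<(1-\rho)C$. With probability $1/4$, draw a fresh positive example. Otherwise draw the negative example $ze_0$, where $z^2=4(1-\gamma)/(nC)$. The $N\approx n/4$ positive examples have multiplier $C$, the negative ones have margin one, and $b=NCz^2-1\to-\gamma$. The positive margins $C+b$ exceed $\rho C$, so $d_\rho=0$. Yet every unseen positive vector is misclassified.

### 6.3 What Happens at $\rho=1$?

The inequality $\mathcal E(d_1)/n\ge\mathcal E(Err^{n-1})$ can fail by $1/e-o(1)$. So the value $\rho=1$ cannot simply be inserted into Joachims' theorem.

Let $C=n$ and $z^2=1/(n-2)$. With probability $1/n$, draw the negative example $ze_0$. Otherwise draw a fresh positive example. With $N\ge1$ distinct positive examples and at least one negative example,
$$b=\frac{Nz^2-1}{Nz^2+1},$$
and the positive examples have $\alpha_i=1-b$ and $\xi_i=0$.

A sample of size $n-1$ that contains a negative example has $b\le0$, so all unseen positive vectors are errors. This is also true under Joachims' rule, which assigns the label $-1$ to a score of zero. Thus $\mathcal E(Err^{n-1})\ge1-1/e-o(1)$.

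A sample of size $n$ with no negative example has $d_1=0$. With exactly one, it has $b>0$ and $d_1\le1$. Thus $\mathcal E(d_1)/n\le1-2/e+o(1)$.

### 6.4 How Much Can the Subspace Help?

Let $C\ge10$ and
$$x_i=\tfrac12e_i+\frac{y_i}{2\sqrt n}e_0+\tfrac12s_ie_{-1},$$
where the four sign pairs $(y_i,s_i)$ occur equally often. The solution has $\alpha_i=2$, $\xi_i=0$ and $b=0$.

Every example is a support vector, and $d_1=n$. Every example also meets the Jaakkola–Haussler criterion, since $\|x_i\|^2>1/2$. It meets the criterion of the span bound as well, since $S_i\ge1/2$ and $D\ge1$.

For the plane $A$ spanned by $e_0$ and $e_{-1}$, however, $r_i^2=1/4$ and $d_{A,1/5}=0$. Inequality (9) then certifies $loo\le246$, however large $n$ is.

## 7 Summary and Conclusions

Asymptotically, the threshold of an SVM does not cost a factor of two. Every $\rho>1$ makes the $\xi\alpha$-estimator conservative with high probability, up to a uniformly vanishing remainder, and no $\rho<1$ does. Any $o(n)$ directions of feature space can be discounted in the same way as the threshold. For $CR^2>1/2$, a factor below two is also valid for the leave-one-out error of every sample, with an explicit additive constant.

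Two questions remain open. The first is whether the remainder in theorem 2 can be made polynomially small in $n$. The second is whether $Err^n\le d_1/n+o(1)$ holds with high probability. The example in section 6.3 does not exclude this, because it exploits the difference between the sample sizes $n-1$ and $n$. The residual estimator has not been tested on real data.

## References

[Bousquet and Elisseeff, 2002] Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2:499–526.

[Campi and Garatti, 2023] Campi, M. C. and Garatti, S. (2023). Compression, generalization and learning. *Journal of Machine Learning Research*, 24.

[Gottlieb et al., 2016] Gottlieb, L.-A., Kontorovich, A., and Krauthgamer, R. (2016). Adaptive metric dimensionality reduction. *Theoretical Computer Science*, 620:105–118.

[Hanneke and Kontorovich, 2026] Hanneke, S. and Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

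[Jaakkola and Haussler, 1999] Jaakkola, T. and Haussler, D. (1999). Probabilistic kernel regression models. In *Conference on AI and Statistics*.

[Joachims, 1999] Joachims, T. (1999). Estimating the generalization performance of a SVM efficiently. LS-8 Report 25, Universität Dortmund. Conference version in *Proceedings of the International Conference on Machine Learning*, 2000.

[Jung, 1901] Jung, H. (1901). Über die kleinste Kugel, die eine räumliche Figur einschliesst. *Journal für die reine und angewandte Mathematik*, 123:241–257.

[Lunts and Brailovskiy, 1967] Lunts, A. and Brailovskiy, V. (1967). Evaluation of attributes obtained in statistical decision rules. *Engineering Cybernetics*, 3:98–109.

[Sarafis et al., 2018] Sarafis, I., Diou, C., and Delopoulos, A. (2018). Span error bound for weighted SVM with applications in hyperparameter selection. arXiv:1809.06124.

[Szegedy, 2011] Szegedy, B. (2011). Limits of kernel operators and the spectral regularity lemma. *European Journal of Combinatorics*, 32(7):1156–1167.

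[Vapnik and Chapelle, 2000] Vapnik, V. and Chapelle, O. (2000). Bounds on error expectation for support vector machines. *Neural Computation*, 12(9):2013–2036.

[Vapnik and Chervonenkis, 1971] Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280.

[Zhang, 2003] Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437.
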